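\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label={(\roman*)}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bl}{\overline{\lambda}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\tchi}{\widetilde{\chi}_n}

\title{A staircase law for serial tail dependence estimators\\
in heavy-tailed regenerative long memory time series}
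\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify what the empirical extremogram estimates when its threshold is a sample quantile and long memory reaches the extremes. The setting is a class of symmetric, heavy-tailed, infinitely divisible time series whose large values recur along approximately regenerative sets. Let $\chi$ be the extremogram, let $k$ be the number of exceedances in a sample of size $n$, and put $s_j=\sum_{h=0}^{n-1}\chi(h)^j$. We prove that if $s_m\ll k\ll s_{m-1}$, the estimator of $\chi(h)$ converges to $\chi(h)^m$. As the threshold rises, it therefore descends a staircase of deterministic limits, of which only the first is correct. On the lower steps Hill's estimator tends to zero, while Pickands' estimator remains consistent. If $\chi$ is regularly varying with negative index, consistency at a lag $h\ge1$ with $\chi(h)>0$ holds exactly when $k/s_1\to\infty$. The main tool is a recursive reduction principle that is uniform in the threshold. For arbitrary stationary symmetric stable processes we also give a condition that is necessary and sufficient for consistency with deterministic thresholds, and sufficient with sample quantiles. As a consequence, every symmetric stable long memory ARFIMA$(0,d,0)$ series shares its marginal law and its extremogram with a process on which the estimator fails at high thresholds.
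\end{abstract}

\section{Introduction}

The extremogram of Davis and Mikosch~\cite{DM} describes how one large value of a stationary time series $(X_t)$ affects the chance of later ones. For a finite set $H\subset\NN_0$ containing $0$, put
\[
\chi(H):=\lim_{u\to\infty}\PP[X_h>u\text{ for all }h\in H\mid X_0>u],
\qquad \chi(h):=\chi(\{0,|h|\}).
\]
In applications the threshold is an order statistic $X_{n-k:n}$ of the sample $X_1,\dots,X_n$, where $k=k_n$ is \emph{intermediate}, that is, $k\to\infty$ and $k/n\to0$. The estimator is then
\[
\tchi(H):=\frac1k\sum_{t=1}^{n-\max H}\ind\{X_{t+h}>X_{n-k:n}\text{ for all }h\in H\}.
\]

Under weak dependence, such estimators typically behave as if the threshold were the true quantile $u_n$ of level $1-k/n$~\cite{Dre,DK}. Long memory changes this. The sample quantile removes the long memory term from the tail empirical process of certain stochastic volatility models~\cite{KS}. For heavy-tailed long memory linear series, Scheffel, Oesting and Stupfler~\cite{SOS25,SOS26} show that it alters the limit law, and that it cancels the leading fluctuation of $\tchi(H)$ altogether. These effects concern fluctuations only. The ratio $X_{n-k:n}/u_n$ tends to one, and the estimators converge to the right value. In the linear model this reflects the fact that a large innovation causes only finitely many exceedances.

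We ask what $\tchi$ estimates when extremal clusters are infinite. The standard model for this situation is due to Rosi\'nski and Samorodnitsky~\cite{RS}. It is a Poisson superposition of heavy-tailed shocks, each active at the return times of a null recurrent Markov chain. The process is mixing and regularly varying, and its maxima are well understood~\cite{Sam,SW}. To our knowledge, its empirical extremogram has not been studied.

Our main result holds for the symmetric version of this model, with any tail index and with renewal sets replaced by approximately regenerative ones. Put
\begin{equation}\label{eq:sj}
s_j=s_j(n):=\sum_{h=0}^{n-1}\chi(h)^j,\qquad s_0=n.
\end{equation}
Then, for every integer $m\ge1$,
\begin{equation}\label{eq:main}
s_m\ll k\ll s_{m-1}\qquad\Longrightarrow\qquad \tchi(H)\to_{\PP}\chi(H)^m .
\end{equation}
For example, let $\chi(h)$ decay like $h^{-\theta}$ and let $k=\lfloor n^\gamma\rfloor$ with $(1-\gamma)/\theta$ not an integer. The limit is then $\chi(H)^{\lceil(1-\gamma)/\theta\rceil}$. So the estimator concentrates, and is stable over a polynomially wide range of $k$, around a number that understates the tail dependence. Raising the threshold, the usual remedy for bias, makes the error larger.

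The failure is not visible in the shape of the excesses, since Pickands' estimator is consistent on every step. Nor can it be ruled out from the marginal law and the function $h\mapsto\chi(h)$. For each symmetric stable long memory ARFIMA$(0,d,0)$ series we construct a process that agrees with it in both. The estimator is consistent for the first at every intermediate $k$, and obeys~\eqref{eq:main} for the second.

Intersections of independent regenerative sets explain~\eqref{eq:main}, and their importance in this model is known. Samorodnitsky and Wang~\cite{SW} showed that they determine the limit law of the maximum. Chen and Samorodnitsky~\cite{CS} found that, for semi-exponential tails, the maximum also involves a second layer of shocks that hit the set of a large one. Such intersections form the true tail process of the multiple-stable model of Bai and Wang~\cite{BW}; see also~\cite{BKW}. These papers concern maxima and limiting tail structure. Here we determine which intersections carry the $k$ largest observations, and we show that they produce a spurious tail structure. For max-stable series, a phase transition in the fluctuations of tail dependence estimators is studied in~\cite{OR}.

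Section~\ref{sec:model} describes the model, and Section~\ref{sec:red} states the reduction principle. Section~\ref{sec:limit} contains the staircase law and its consequences. Section~\ref{sec:stable} treats general stable processes and makes the comparison with linear time series. All proofs are in the supplementary material.

\section{Model and main assumptions}\label{sec:model}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and set $0^0=1$. The relation $a_n\ll b_n$ means $a_n=o(b_n)$, and $a_n\asymp b_n$ means that $a_n/b_n$ stays in a compact subset of $(0,\infty)$. ``With high probability'' (w.h.p.) means with probability tending to one. All our arguments apply equally along subsequences of $n$.

A \emph{pattern} is a finite set $H\subset\NN_0$ containing $0$. For a finite set $E\subset\ZZ$ let
\[
J_H(E):=\#\{t: t+H\subset E\}.
\]
Then $J_H(E)\le|E|=J_{\{0\}}(E)$, and adding one point to $E$ increases $J_H(E)$ by at most $|H|$. For a process $W$ and a finite set $D$, put
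\[
\TT^W_D(x):=\{t\in D: W_t>x\}.
\]
For real $i>0$, let $W_D(i)$ be the $\lceil i\rceil$-th largest value of $W$ on $D$. In this notation, $k\,\tchi(H)=J_H(\TT^X_{[n]}(X_{n-k:n}))$.

\subsection{Assumptions on the model}

\begin{assumption}[Heavy tails]\label{a:tail}
The measure $\lambda$ is a symmetric L\'evy measure on $\RR$ of infinite total mass. Its tail $\bl(x):=\lambda(x,\infty)$ is regularly varying at infinity with index $-\nu$, for some $\nu>0$.
\end{assumption}

\begin{assumption}[Approximate regeneration]\label{a:reg}
The measure $Q$ is a shift-invariant measure on the nonempty subsets $R$ of $\ZZ$, with $Q[0\in R]=1$ and $Q[0,h\in R]\to0$ as $h\to\infty$. Let $Q_0$ be its restriction to $\{0\in R\}$. There is $\Gamma\ge1$ such that, under $Q_0$, the joint law of the past $R\cap(-\infty,0)$ and the future $R\cap(0,\infty)$ lies between $\Gamma^{-1}$ and $\Gamma$ times the product of its marginals.
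\end{assumption}

Let $\Pi$ be a Poisson process with intensity $\lambda\otimes Q$. We call $r$ the \emph{weight} and $R$ the \emph{cluster} of a point $(r,R)\in\Pi$. The time series is
\begin{equation}\label{eq:model}
X_t:=\lim_{\varepsilon\downarrow0}\sum_{(r,R)\in\Pi,\ |r|>\varepsilon}r\,\ind\{t\in R\},\qquad t\in\ZZ.
\end{equation}
For $a>0$, we denote by $Z^a$ the same sum restricted to points with $|r|\le a$.

\begin{remark}[Basic properties]
The process $X$ is stationary, and $X_0$ is symmetric infinitely divisible with L\'evy measure $\lambda$. By Lemma~\ref{lem:one},
\[
\PP[X_0>u]\sim\bl(u)\qquad\text{and}\qquad \chi(H)=Q[H\subset R].
\]
The process is mixing in the ergodic-theoretic sense; see the proof of Lemma~\ref{lem:lln}. For $h\neq0$ we have $\chi(h)<1$, since otherwise $\chi(ih)=1$ for all $i$. Thus $X_0-X_h$ has the infinite L\'evy measure $2(1-\chi(h))\lambda$, and hence a continuous law~\cite[Theorem~27.4]{Sato}. So $X$ almost surely has no ties, and the same holds for $Z^a$.
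\end{remark}

\begin{example}[Scope of the assumptions]\label{ex:scope}
Assumption~\ref{a:tail} allows all non-Gaussian symmetric stable marginals and all Student marginals. Assumption~\ref{a:reg} holds with $\Gamma=1$ for the stationary measure of any renewal process on $\ZZ$ whose gaps have infinite mean. This is the setting of~\cite{RS,SW}, and $\chi$ is then the renewal sequence. By Kaluza's theorem~\cite{Kal}, every positive log-convex sequence with $\chi(0)=1$ and $\chi(h)\to0$ is a renewal sequence. The regeneration bound also holds, in general with $\Gamma>1$, for the return times of an interval map whose first-return map has full branches and bounded distortion. If $\nu>2$, the autocorrelation function of $X$ equals $\chi$. A decay $\chi(h)\sim Ch^{2d-1}$ with $0<d<1/2$ is then long memory in the classical sense.
\end{example}

\section{A recursive reduction principle}\label{sec:red}

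We first explain the mechanism. A cluster that meets $[n]$ has about $s_1$ elements there. If $k\gg s_1$, the $k$ largest observations come from many clusters, and a law of large numbers gives consistency. If $k\ll s_1$, a single cluster with a large weight has room for all of them. That weight is a common shift on its cluster, so the ranking there is decided by the remaining points of $\Pi$.

We thus meet the original problem again, with $[n]$ replaced by a cluster. A second cluster that meets this set has about $s_2$ elements in it, and the same alternative arises. The recursion stops when the set is an intersection of $m-1$ clusters, where $s_m\ll k\ll s_{m-1}$. An exceedance then needs $m$ points of $\Pi$, and it recurs $h$ steps later only if all $m$ clusters recur.

To make this precise, let $Q^{(j)}$ be the image of $Q^{\otimes j}$ under $(R_1,\dots,R_j)\mapsto R_1\cap\dots\cap R_j$, restricted to nonempty sets. Let $Q^{(0)}$ be the unit mass at $\ZZ$. Put
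\[
w_j=w_j(n):=Q^{(j)}[R\cap[n]\ne\emptyset],\qquad p_j:=s_{j+1}/s_j .
\]
If $s_j\to\infty$, then $p_j\to0$ because $\chi(h)\to0$. In that case we choose $b_j=b_j(n)\to\infty$ with $\bl(b_j)\sim p_j$.

\begin{definition}[Observation sets and cells]
An \emph{observation set of order $j$} is a random set $D$, independent of $\Pi$, distributed as $R\cap[n]$ under $Q^{(j)}[\,\cdot\mid R\cap[n]\neq\emptyset]$. The observation set of order $0$ is $[n]$.

Given $D$ and $a>0$, let $\BB$ be the finite set of points $(r,R)\in\Pi$ with $|r|>a$ and $R\cap D\ne\emptyset$. For $\emptyset\ne I\subset\BB$ put
\[
D_I:=D\cap\bigcap_{(r,R)\in I}R,\qquad r_I:=\sum_{(r,R)\in I}r .
\]
We call $I$ a \emph{cell} if $D_I\neq\emptyset$.
\end{definition}

\begin{theorem}[Reduction principle]\label{thm:red}
Let Assumptions~\ref{a:tail} and~\ref{a:reg} hold, let $H$ be a pattern, and let $D$ be an observation set of order $j\ge0$. Suppose that $k=O(s_{j+1})$ and that $s_M\ll k$ for some $M\in\NN$. Put $K=3\vee(M(\nu\vee2))$. For fixed $\eta>0$, define the cells with $a=\eta b_j/K$, and write $Z=Z^a$.
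\begin{enumerate}
\item The number of cells is $O_{\PP}(1)$.
\item For $i\ge1$, let $\mathcal P_{n,i}$ be a measurable property of a subset of $[n]$ and the values of a process on that subset. Suppose that, for each fixed $i$, the pair $(D',X)$ has $\mathcal P_{n,i}$ w.h.p.\ when $D'$ is an observation set of order $j+i$. Then w.h.p.\ $(D_I,Z)$ has $\mathcal P_{n,|I|}$ for every cell $I$.
\item There are random variables $\beta_n=o_{\PP}(k)$, depending on $\eta$, and events $\Omega_{n,\eta}$ with $\lim_{\eta\downarrow0}\liminf_n\PP[\Omega_{n,\eta}]=1$, such that the following holds on $\Omega_{n,\eta}$. Every $x$ with $|\TT^X_D(x)|\le k$ satisfies $x>\eta b_j$ and $\max_I|\TT^Z_{D_I}(x-r_I)|\le2k$, and
\[
\Big|J_H\big(\TT_D^X(x)\big)-\sum_{\text{cells }I}J_H\big(\TT^Z_{D_I}(x-r_I)\big)\Big|\le|H|\,\beta_n .
\]
The same bound holds with $\{0\}$ in place of $H$.
\end{enumerate}
\end{theorem}

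\begin{remark}[Comparison with linear reduction principles]
The reduction principles of~\cite{SOS25,SOS26} replace an exceedance count by a linear statistic, for thresholds close to a deterministic level. Theorem~\ref{thm:red} replaces it by finitely many counts of the same kind on thinner observation sets. It needs no deterministic approximation of the threshold.
\end{remark}

\section{Limit theory with sample quantiles as thresholds}\label{sec:limit}

\subsection{The empirical extremogram}

\begin{theorem}[Staircase law]\label{thm:stair}
Let Assumptions~\ref{a:tail} and~\ref{a:reg} hold, let $H$ be a pattern, and let $m\in\NN$.
\begin{enumerate}
\item If $s_m\ll k\ll s_{m-1}$, then $\tchi(H)\to_{\PP}\chi(H)^m$.
\item If $k\to\infty$ and $k\asymp s_m$, then $\tchi(H)\le\chi(H)^m+o_{\PP}(1)$.
\end{enumerate}
\end{theorem}

Part~(i) holds for all patterns. So the exceedance times look locally like the intersection of $m$ independent clusters, whereas the true tail process describes a single cluster. No regularity of $\chi$ is required beyond $\chi(h)\to0$.

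If $\chi$ is regularly varying with index $-\theta<0$, then $s_j=n^{(1-j\theta)_++o(1)}$. For $k=\lfloor n^\gamma\rfloor$ with $\gamma\in(0,1)$ and $(1-\gamma)/\theta\notin\NN$, we obtain
\begin{equation}\label{eq:poly}
\tchi(H)\to_{\PP}\chi(H)^{\lceil(1-\gamma)/\theta\rceil}.
\end{equation}
Under regular variation we can also decide consistency for every intermediate sequence.

\begin{theorem}[Exact range of consistency]\label{thm:iff}
Let Assumptions~\ref{a:tail} and~\ref{a:reg} hold, and let $\chi$ be regularly varying with negative index. Let $H\ne\{0\}$ be a pattern with $\chi(H)>0$, and let $k$ be intermediate. Then
\[
\tchi(H)\to_{\PP}\chi(H)\qquad\text{if and only if}\qquad \frac1k\sum_{h=0}^{n-1}\chi(h)\to0 .
\]
\end{theorem}

Without information on the decay of $\chi$, no deterministic choice of $k$ is safe.

\begin{corollary}[No universal choice of $k$]\label{cor:nok}
Let $k$ be any intermediate sequence, and let $\lambda$ satisfy Assumption~\ref{a:tail}. There is a renewal measure $Q$ satisfying Assumption~\ref{a:reg}, with $\chi>0$, that has the following property. For each $m\in\NN$ there is a subsequence along which $\tchi(H)\to_{\PP}\chi(H)^m$ for all patterns $H$.
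\end{corollary}

\subsection{Estimators of the tail index}

Write $X^{(i)}=X_{[n]}(i)$ for the $\lceil i\rceil$-th largest observation.

\begin{theorem}[Shape of the excesses]\label{thm:marg}
Let Assumptions~\ref{a:tail} and~\ref{a:reg} hold, and let $s_m\ll k\ll s_{m-1}$ for some $m\in\NN$.
\begin{enumerate}
\item For every $z>0$,
\[
\frac{X^{(kz)}-X^{(k)}}{X^{(k)}-X^{(2k)}}\to_{\PP}\frac{z^{-1/\nu}-1}{1-2^{-1/\nu}} .
\]
In particular, Pickands' estimator $\log_2\{(X^{(k)}-X^{(2k)})/(X^{(2k)}-X^{(4k)})\}$ converges in probability to $1/\nu$.
\item If $m\ge2$, Hill's estimator $k^{-1}\sum_{i=1}^k\log(X^{(i)}/X_{n-k:n})$ converges in probability to $0$.
\end{enumerate}
\end{theorem}

Thus the excesses have the correct generalized Pareto shape on every step. For $m\ge2$ they sit on top of a much larger random shift. Pickands' estimator is shift invariant and ignores it, while Hill's estimator does not.

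\begin{remark}[Deterministic thresholds]
Let $n\bl(u_n)\sim k$ and $k\ll s_1$. By Lemma~\ref{lem:sets}(i), $w_1\bl(u_n)\to0$, so w.h.p.\ no cluster with weight above $u_n$ meets $[n]$. By Lemma~\ref{lem:one}, the sample then has only $o_{\PP}(k)$ exceedances of $u_n$. The sample quantile forces $k$ exceedances, and these produce the wrong limits.
\end{remark}

\begin{remark}[What is not covered]
Our results are laws of large numbers and give no rates. At the edges $k\asymp s_m$ we prove a bound, but no limit law. Sequences with $k\ll s_j$ for all $j$ are not treated; they exist only if no power of $\chi$ is summable. Finally, the form $\chi(H)^m$ of the limit relies on each shock in~\eqref{eq:model} being constant on its cluster.
\end{remark}

\section{Stable processes and comparison with linear time series}\label{sec:stable}

\subsection{A criterion for all stationary symmetric stable processes}

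In this subsection $X$ is an arbitrary nondegenerate stationary symmetric $\nu$-stable process, with $0<\nu<2$. It is the symmetric sum of the points of a Poisson process on $\RR^{\ZZ}\setminus\{0\}$. The intensity $\Lambda$ of that process is symmetric, shift invariant and homogeneous of degree $-\nu$. We scale $X$ so that $\Lambda[y_0>1]=1$.

Let $Y$ have the law $\Lambda[\,\cdot\cap\{y_0>1\}]$. This is the tail process~\cite{BS} given a large positive value. Let $\mu_T$ be the image of $\Lambda$ under $y\mapsto(y_0,\dots,y_{T-1})$. Call a Borel set $A\subset\RR^T$ \emph{admissible} if it is bounded away from $0$ and $\mu_T(\partial A)=0$. Put $u_n=(n/k)^{1/\nu}$ and
\[
\widehat\mu_n(u,A):=\frac1k\sum_{t=1}^{n-T+1}\ind\{(X_t,\dots,X_{t+T-1})\in uA\}.
\]

\begin{theorem}[Consistency criterion]\label{thm:stable}
For an intermediate sequence $k$, the following are equivalent.
\begin{enumerate}
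\item $k^{-1}\#\{t:|t|<n,\ Y_t>1\}\to_{\PP}0$.
\item $\widehat\mu_n(u_n,A)\to_{\PP}\mu_T(A)$ for all $T\in\NN$ and all admissible $A$.
\item $X_{n-k:n}/u_n\to_{\PP}1$.
\end{enumerate}
They imply that $\widehat\mu_n(X_{n-k:n},A)\to_{\PP}\mu_T(A)$ for all admissible $A$. They hold for every intermediate sequence if and only if $\#\{t:Y_t>1\}<\infty$ almost surely.
\end{theorem}

Condition~(iii) is the starting point of the usual passage from deterministic to random thresholds, as in~\cite{SOS26}. The theorem says exactly when it is available for stable processes. By Markov's inequality, $k\gg s_1$ is always sufficient.

\subsection{Two processes with the same extremogram}

Consider a linear series $\sum_ja_j\varepsilon_{t-j}$ with i.i.d.\ symmetric $\nu$-stable innovations and $0<\sum_j|a_j|^\nu<\infty$. Its measure $\Lambda$ is carried by multiples of shifts of $(a_j)$. Hence $Y_t\to0$ as $|t|\to\infty$, and every intermediate sequence gives consistency, however long the memory.

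\begin{corollary}[A regenerative twin of ARFIMA]\label{cor:twin}
Let $X'$ be an ARFIMA$(0,d,0)$ series with i.i.d.\ symmetric $\nu$-stable innovations, where $1<\nu<2$ and $0<d<1-1/\nu$. Put $\theta=\nu(1-d)-1$. There is a mixing stationary symmetric $\nu$-stable process $X$ with the same marginal law as $X'$ and the same $\chi(h)$ at every lag, for which the following holds. If $k=\lfloor n^\gamma\rfloor$ with $\gamma\in(0,1)$ and $(1-\gamma)/\theta\notin\NN$, then
\[
\tchi(\{0,h\})\to_{\PP}\chi(h)\quad\text{for }X',\qquad
\tchi(\{0,h\})\to_{\PP}\chi(h)^{\lceil(1-\gamma)/\theta\rceil}\quad\text{for }X .
\]
\end{corollary}

For instance, take $\nu=3/2$ and $d=1/6$, so that $\theta=1/4$. For $X$, the choices $\gamma=0.8$, $0.6$, $0.4$ and $0.2$ give the limits $\chi(h)$, $\chi(h)^2$, $\chi(h)^3$ and $\chi(h)^4$.

\appendix
\bigskip
\begin{center}{\Large Supplementary Material}\end{center}

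We use the multivariate Mecke formula~\cite[Theorem~4.4]{LP}. For a Poisson process $\Pi$ with intensity $\Lambda$ and a measurable $F\ge0$, it states that
\[
\EE\sum_{x_1,\dots,x_i\in\Pi\text{ distinct}}F(x_1,\dots,x_i,\Pi\setminus\{x_1,\dots,x_i\})
=\int\EE F(x_1,\dots,x_i,\Pi)\,\mathrm d\Lambda^{\otimes i}.
\]

\section{Two bounds for Poisson sums}

\begin{lemma}[One large point]\label{lem:one}
Let $\Lambda$ be a symmetric L\'evy measure on $\RR^T$, and let $g$ be regularly varying with negative index. Suppose that $\Lambda(u\,\cdot)/g(u)$ converges to a nonzero measure $\mu$, with finite limits, on the $\mu$-continuity sets bounded away from $0$. Let $S$ be the symmetric sum of a Poisson process $\Pi$ with intensity $\Lambda$. Then, for every such set $A$,
\[
\EE\big|\ind\{S\in uA\}-\Pi(uA)\big|=o(g(u))\qquad\text{as }u\to\infty .
\]
\end{lemma}

\begin{proof}
An infinitely divisible vector is regularly varying whenever its L\'evy measure is, with the same normalization and limit~\cite{HL}. So both terms have mean $(\mu(A)+o(1))g(u)$. Their absolute difference equals their sum minus $2\cdot\ind\{S\in uA,\ \Pi(uA)\ge1\}$. Let $A_\delta$ be the open set of points at distance more than $\delta$ from $A^c$. By the Mecke formula,
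\[
\PP[S\in uA,\ \Pi(uA)\ge1]\ge\Lambda(uA_\delta)\,\PP[\Pi(uA_\delta)=0,\ \|S\|\le\delta u]\ge(\mu(A_\delta)-o(1))\,g(u).
\]
Since $\mu(A_\delta)\uparrow\mu(A)$ as $\delta\downarrow0$, the claim follows.
\end{proof}

\begin{lemma}[Small points]\label{lem:small}
Let Assumptions~\ref{a:tail} and~\ref{a:reg} hold, and put $c=1/(\nu\vee2)$. For all sufficiently large $a$ and all $y\ge3$,
\[
\PP[Z_0^a>ya]\le\bl(a)^{cy}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=a^{-2}\int_{|r|\le a}r^2\lambda(\mathrm dr)$. Regular variation gives $\kappa\le a^{-(\nu\wedge2)+o(1)}$, while $\bl(a)^c=a^{-(\nu\wedge2)/2+o(1)}$. So $\kappa\le\bl(a)^c\le1$ for large $a$. For $z>0$,
\[
\log\EE e^{zZ_0^a/a}=\int_{|r|\le a}(e^{zr/a}-1-zr/a)\,\lambda(\mathrm dr)\le\kappa e^z .
\]
Markov's inequality with $e^z=y/\kappa$ bounds the probability by $(e\kappa/y)^y\le\kappa^y$.
\end{proof}

\section{Observation sets}

Assumptions~\ref{a:tail} and~\ref{a:reg} are in force in this section and the next two. By the Cauchy--Schwarz inequality, $s_{j+1}^2\le s_js_{j+2}$. Hence
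\begin{equation}\label{eq:convex}
p_j\le p_{j+1}\qquad\text{and}\qquad s_jp_j^{\,i}\le s_{j+i}\qquad\text{for all }i,j\ge0 .
\end{equation}
These inequalities take the place of regularity assumptions on $\chi$. For renewal sets, part~(i) of the next lemma is a classical bound of Erickson~\cite{Eri}.

\begin{lemma}[Size and local structure]\label{lem:sets}
Let $D$ be an observation set of order $j$.
\begin{enumerate}
\item We have $\Gamma^{-j}n\le w_js_j\le2\Gamma^jn$. Consequently,
\[
\EE|D|\le\Gamma^js_j\qquad\text{and}\qquad\EE\sum_{t,t'\in D}\chi(t-t')\le2\Gamma^js_js_{j+1}.
\]
\item If $s_j\to\infty$, then $\PP[|D|\le L]\le2\Gamma^{2j}L/s_j$ for all $L>0$. In particular, $|D|/s_j$ is tight in $(0,\infty)$.
\item If $s_j\to\infty$, then $J_H(D)=\chi(H)^j|D|+o_{\PP}(s_j)$ for every pattern $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $Q^{(j)}$ is shift invariant, and $Q^{(j)}[H\subset R]=\chi(H)^j$. Its restriction $Q_0^{(j)}$ to $\{0\in R\}$ is an image of $Q_0^{\otimes j}$. So it satisfies the regeneration bound of Assumption~\ref{a:reg} with constant $\Gamma^j$. By shift invariance,
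\[
q(i):=w_j(i+1)-w_j(i)=Q_0^{(j)}[R\cap[1,i]=\emptyset]=Q_0^{(j)}[R\cap[-i,-1]=\emptyset].
\]
The sequence $q$ is nonincreasing, and $w_j=\sum_{i=0}^{n-1}q(i)$.

\textbf{Proof of (i).} The event $\{t\in R\}$ has mass one. Split it according to the first point of $R$ in $[0,t]$, and apply the regeneration bound at that point. This gives
\[
\Gamma^{-j}\le\sum_{i+h=t}q(i)\chi(h)^j\le\Gamma^j\qquad\text{for all }t\ge0 .
\]
Sum the lower bound over $t<n$ and the upper bound over $t\le2n-2$ to get the first claim. The other two follow from $\PP[t,t'\in D]=\chi(t-t')^j/w_j$ for $t,t'\in[n]$.

\textbf{Proof of (ii).} By (i), $q(n)\le w_j/n\to0$. So $Q_0^{(j)}$-almost every $R$ is unbounded in both directions. Enumerate it as $\dots<\tau_{-1}<\tau_0=0<\tau_1<\cdots$. The shift induced on $\{0\in R\}$ preserves $Q_0^{(j)}$, so the gaps $\tau_i-\tau_{i-1}$ form a stationary sequence. The mean of $\tau_1\wedge n$ is $w_j$. Therefore
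\begin{equation}\label{eq:tau}
\int(\tau_L\wedge n)\,\mathrm dQ_0^{(j)}\le Lw_j\qquad\text{for }L\in\NN .
\end{equation}
We may assume that $L$ is an integer. Splitting according to the first point $t$ of $D$ gives
\[
w_j\,\PP[|D|\le L]\le\Gamma^j\sum_{t=1}^nq(t-1)\,Q_0^{(j)}[\tau_L>n-t]\le\Gamma^j\,\frac{w_j}{n}\,Lw_j .
\]
The last step uses~\eqref{eq:tau} and Chebyshev's sum inequality, since the two factors are monotone in $t$ in opposite directions. Now use $w_j/n\le2\Gamma^j/s_j$.

\textbf{Proof of (iii).} An invariant event $B$ of the gap sequence agrees almost surely with an event of the past, and also with an event of the future. The lower regeneration bound gives $0\ge\Gamma^{-j}Q_0^{(j)}[B]\,Q_0^{(j)}[B^c]$. So the gaps are ergodic. By Birkhoff's theorem, the proportion of $i\in\{0,\dots,N-1\}$ with $\tau_i+H\subset R$ tends to $\chi(H)^j$ almost surely.

Under $Q^{(j)}[\,\cdot\mid R\cap[n]\ne\emptyset]$, the law of the future seen from the first point of $D$ is at most $\Gamma^j$ times the law of the future under $Q_0^{(j)}$. Also, $|D|\to_{\PP}\infty$ by (ii). The right end of $[n]$ affects the count by at most $\max H$. Hence $J_H(D)/|D|\to_{\PP}\chi(H)^j$, and $|D|=O_{\PP}(s_j)$ completes the proof.
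\end{proof}

Put $G_H(x)=\PP[\min_{h\in H}X_h>x]$ and $G=G_{\{0\}}$. These functions are continuous.

\begin{lemma}[Laws of large numbers on an observation set]\label{lem:lln}
Let $D$ be an observation set of order $j$, where $s_j\to\infty$, and let $H$ be a pattern.
\begin{enumerate}
\item For deterministic $x_n\to\infty$,
\[
J_H(\TT_D^X(x_n))=\chi(H)^{j+1}|D|\,\bl(x_n)+o_{\PP}(s_j\bl(x_n))+V_n,
\]
where $\EE V_n^2\le2\Gamma^js_js_{j+1}\bl(x_n)$.
\item We have $\sup_{x\in\RR}\big|J_H(\TT_D^X(x))-\chi(H)^j|D|\,G_H(x)\big|=o_{\PP}(s_j)$. The same holds with $Z^{a_n}$ in place of $X$ if $a_n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D^H=\{t:t+H\subset D\}$. Then $|D^H|=J_H(D)$, and
\[
J_H(\TT_D^X(x))=\sum_{t\in D^H}\ind\Big\{\min_{h\in H}X_{t+h}>x\Big\}.
\]

\textbf{Proof of (i).} Apply Lemma~\ref{lem:one} to $(X_h)_{h\in H}$ with $A=(1,\infty)^H$. By stationarity and Lemma~\ref{lem:sets}(i), the sum above differs in $L^1$ by $o(s_j\bl(x_n))$ from
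\[
\sum_{(r,R)\in\Pi,\ r>x_n}\#\{t\in D^H:t+H\subset R\}.
\]
Given $D$, this Poisson sum has mean $\chi(H)J_H(D)\bl(x_n)$ and variance at most $\bl(x_n)\sum_{t,t'\in D}\chi(t-t')$. Let $V_n$ be its deviation from that mean, and apply Lemma~\ref{lem:sets}(i) and~(iii).

\textbf{Proof of (ii).} The clusters that meet both $H$ and $t+H$ have $Q$-mass at most $\sum_{h,h'\in H}\chi(t+h-h')$, which tends to $0$ as $t\to\infty$. So their contributions to $(X_h)_{h\in H}$ and $(X_{t+h})_{h\in H}$ tend to $0$ in probability. The remaining contributions are independent. Hence the two vectors are asymptotically independent, and $X$ is mixing.

For fixed $x$, the covariance $\varrho(t)$ of the indicators above at lag $t$ therefore tends to $0$. Given $D$, the variance of their sum is at most $(2L+1)|D|+|D|^2\sup_{t>L}|\varrho(t)|$ for every $L$. Together with Lemma~\ref{lem:sets}, this proves the claim for fixed $x$. Uniformity follows from monotonicity in $x$ and continuity of $G_H$. Finally, the expected number of $t\in D$ with $X_t\ne Z_t^{a_n}$ is at most $2\bl(a_n)\EE|D|=o(s_j)$.
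\end{proof}

\section{Proof of Theorem~\ref{thm:red}}

The hypotheses give $k\to\infty$ and $s_j\ge s_{j+1}\to\infty$. Write $b=b_j$. For fixed $\eta$ we have $\bl(a)\sim(K/\eta)^\nu p_j\to0$. The set $D$, the process $Z$ and the points of $\Pi$ with $|r|>a$ are independent.

\medskip\noindent\textbf{Proof of (i).} Let $D'$ be an observation set of order $j+i$. The Mecke formula gives, for measurable $F\ge0$,
\begin{equation}\label{eq:mecke}
\EE\sum_{\text{cells }I,\ |I|=i}F(D_I,Z)=\omega_i\,\EE F(D',Z),\qquad
\omega_i:=\frac{(2\bl(a))^i}{i!}\,\frac{w_{j+i}}{w_j}.
\end{equation}
By Lemma~\ref{lem:sets}(i) and~\eqref{eq:convex},
\[
w_{j+i}/w_j\le2\Gamma^{2j+i}s_j/s_{j+i}\le2\Gamma^{2j+i}p_j^{-i}.
\]
So $\omega_i\le C^i/i!$, with $C$ independent of $n$ and $i$. The expected number of cells is $\sum_{i\ge1}\omega_i=O(1)$.

\medskip\noindent\textbf{Proof of (ii).} Fix $i$. Given $D'$, the number of points with $|r|>a$ whose cluster meets $D'$ is Poisson and independent of $Z$. Its parameter $\Theta$ satisfies
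\[
\EE\Theta=2\bl(a)\,w_{j+i+1}/w_{j+i}=O(p_j/p_{j+i})=O(1).
\]
If there is no such point, then $X=Z$ on $D'$. Hence, for every $L$,
\[
\PP[(D',Z)\text{ fails }\mathcal P_{n,i}]\le\PP[\Theta>L]+e^L\,\PP[(D',X)\text{ fails }\mathcal P_{n,i}].
\]
Letting $n\to\infty$ and then $L\to\infty$ shows that the left side tends to $0$. By~\eqref{eq:mecke}, w.h.p.\ no cell of size $i$ fails. Cells of size greater than $i_0$ exist with probability at most $\sum_{i>i_0}C^i/i!$, which is small for large $i_0$.

\medskip\noindent\textbf{Proof of (iii).} We proceed in four steps.

\emph{Step 1: the threshold is high.} Apply Lemma~\ref{lem:lln}(i) with the pattern $\{0\}$ and $x_n=\eta b$. Since $s_j\bl(\eta b)\sim\eta^{-\nu}s_{j+1}$,
\[
\frac{|\TT_D^X(\eta b)|}{s_{j+1}}=\eta^{-\nu}\frac{|D|}{s_j}+o_{\PP}(1)+\frac{V_n}{s_{j+1}},
\qquad\limsup_n\EE\Big(\frac{V_n}{s_{j+1}}\Big)^2\le2\Gamma^j\eta^{-\nu}.
\]
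By Lemma~\ref{lem:sets}(ii), the first term exceeds $\eta^{-3\nu/4}$ with probability at least $1-2\Gamma^{2j}\eta^{\nu/4}$. Since $k=O(s_{j+1})$, Chebyshev's inequality gives
\[
\lim_{\eta\downarrow0}\liminf_n\PP\big[|\TT_D^X(\eta b)|>k\big]=1 .
\]

\emph{Step 2: small points alone rarely reach it.} We have $\eta b=Ka$, with $K\ge3$ and $cK\ge M$. By Lemma~\ref{lem:small} and~\eqref{eq:convex},
\begin{equation}\label{eq:smallcount}
\EE|\TT_D^Z(\eta b)|\le\Gamma^js_j\,\bl(a)^{M}=O(s_jp_j^M)=O(s_{j+M})=o(k).
\end{equation}

\emph{Step 3: cells rarely interact.} Let $\ell=\max H$. For a cell $I$, let $\mathcal K_I$ consist of the $2k\wedge|D_I|$ times in $D_I$ at which $Z$ is largest. Call a pair $(I,t)$ with $t\in\mathcal K_I$ \emph{spoiled} if the cluster of some point of $\BB\setminus I$ meets $[t-\ell,t+\ell]$. The set $\mathcal K_I$ depends only on $D_I$ and $Z$. So the Mecke formula with one additional point bounds the expected number of spoiled pairs by
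\[
\sum_{i\ge1}\omega_i\cdot2k\cdot(2\ell+1)\cdot2\bl(a)=o(k).
\]
Let $\beta_n$ be the number of spoiled pairs plus $|\TT_D^Z(\eta b)|$. Then $\beta_n=o_{\PP}(k)$. Put
\[
\Omega_{n,\eta}:=\{|\TT_D^X(\eta b)|>k,\ \beta_n<k\}.
\]

\emph{Step 4: decomposition.} Work on $\Omega_{n,\eta}$, and let $E=\TT_D^X(x)$ have at most $k$ elements. Then $x>\eta b$. Put $E_I=\TT^Z_{D_I}(x-r_I)$. If $t\in\mathcal K_I$ and $(I,t)$ is not spoiled, then $X_t=Z_t+r_I$.

We claim that $E_I\subset\mathcal K_I$, so that $|E_I|\le2k$. Otherwise $\mathcal K_I\subset E_I$ and $|\mathcal K_I|=2k$. Then $E$ would contain at least $2k-\beta_n>k$ times, a contradiction.

Let $E_I^\circ$ be the set of $t\in E_I$ for which $(I,t)$ is not spoiled. Then $E_I^\circ\subset E$ and $\sum_I|E_I\setminus E_I^\circ|\le\beta_n$. If $t\in E_I^\circ$, $t'\in E_{I'}^\circ$ and $|t-t'|\le\ell$, then $I'\subset I$ and $I\subset I'$. So the sets $E_I^\circ$ are more than $\ell$ apart, and
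\[
J_H\Big(\bigcup_IE_I^\circ\Big)=\sum_IJ_H(E_I^\circ).
\]
Conversely, take $t\in E$, and let $I$ be the set of points of $\BB$ whose cluster contains $t$. If $I=\emptyset$, then $Z_t=X_t>\eta b$. Otherwise $I$ is a cell and $t\in E_I$, so either $t\in E_I^\circ$ or $(I,t)$ is spoiled. Hence $|E\setminus\bigcup_IE_I^\circ|\le\beta_n$.

Thus $J_H(E)$ and $\sum_IJ_H(E_I)$ both lie between $\sum_IJ_H(E_I^\circ)$ and $\sum_IJ_H(E_I^\circ)+|H|\beta_n$. The same argument applies to the pattern $\{0\}$. \qed

\section{Proofs of the results in Section~\ref{sec:limit}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stair}}]
\textbf{Proof of (i).} Define
\[
\Delta_k(D,W):=\sup\big\{\,\big|J_H(E)-\chi(H)^m|E|\big|\ :\ E=\TT_D^W(x),\ x\in\RR,\ |E|\le k\,\big\}.
\]
We show that $\Delta_k(D,X)=o_{\PP}(k)$ for observation sets $D$ of every order $j$, and for all integer sequences with $s_m\ll k\ll s_{m-1}$. The theorem is the case $j=0$ with $x=X_{n-k:n}$. We use downward induction on $j$.

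\emph{Case $j\ge m$.} Here $\Delta_k(D,X)\le|D|=O_{\PP}(s_m)=o_{\PP}(k)$.

\emph{Case $j=m-1$.} Choose $v=v_n\to\infty$ with $s_{m-1}\bl(v)\sim k$. Put $\xi=|D|/s_{m-1}$, which is tight in $(0,\infty)$. In Lemma~\ref{lem:lln}(i) with $x_n=vy$ we have $\EE V_n^2=O(ks_m)=o(k^2)$. So, for each $y>0$,
\begin{equation}\label{eq:leaf}
\frac{J_H(\TT_D^X(vy))}{k}=\chi(H)^m\xi y^{-\nu}+o_{\PP}(1),\qquad
\frac{|\TT_D^X(vy)|}{k}=\xi y^{-\nu}+o_{\PP}(1).
\end{equation}
By monotonicity, both statements hold uniformly in $y\ge y_0$, for any $y_0>0$. For small $y_0$, the event $|\TT_D^X(vy_0)|>k$ has limiting probability close to one. On that event, only levels $x>vy_0$ enter $\Delta_k(D,X)$. This proves the claim.

\emph{Case $j<m-1$.} Now $k\ll s_{m-1}\le s_{j+1}$, so Theorem~\ref{thm:red} applies with $M=m$. On $\Omega_{n,\eta}$, its part~(iii) gives
\begin{equation}\label{eq:rec}
\Delta_k(D,X)\le\sum_{\text{cells }I}\Delta_{2k}(D_I,Z)+2|H|\beta_n .
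\end{equation}
Apply the induction hypothesis to the sequence $2k$. By parts~(i) and~(ii) of Theorem~\ref{thm:red}, the right side of~\eqref{eq:rec} is $o_{\PP}(k)$. Letting $\eta\downarrow0$ completes the induction.

\textbf{Proof of (ii).} Define $\Delta_k^+$ like $\Delta_k$, with the positive part in place of the absolute value. We run the same induction, for all sequences $k\asymp s_m$ with $k\to\infty$. Since $s_m\to\infty$, we have $s_{m+1}\ll k$. This settles all orders $j>m$. For $j=m$, Lemma~\ref{lem:lln}(ii) gives, uniformly in $x$,
\[
J_H(\TT_D^X(x))-\chi(H)^m|\TT_D^X(x)|=\chi(H)^m|D|\,(G_H(x)-G(x))+o_{\PP}(k),
\]
and $G_H\le G$. For $j<m$ we have $k=O(s_{j+1})$. So Theorem~\ref{thm:red} applies with $M=m+1$, and~\eqref{eq:rec} holds for $\Delta^+$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iff}}]
Sufficiency is Theorem~\ref{thm:stair}(i) with $m=1$. For necessity, let $-\theta$ be the index of $\chi$, and take an integer $M>1/\theta$, so that $s_M$ is bounded. Suppose that $k/s_1\not\to\infty$. Pass to a subsequence along which $k/s_j\to c_j\in[0,\infty]$ for all $j\le M$, with $c_1<\infty$. Then $c_0=0$ and $c_M=\infty$. Let $m$ be the least index with $c_m>0$.

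If $m\ge2$, one of the two parts of Theorem~\ref{thm:stair} gives $\tchi(H)\le\chi(H)^2+o_{\PP}(1)$. This rules out consistency, because $0<\chi(H)<1$. It remains to treat $k\asymp s_1$. In this case $\theta\le1$, and $s_1$ is regularly varying with index $1-\theta$.

\emph{Step 1: one cluster can be longer than $2k$.} Fix $N\in\NN$, and put $n'=\lfloor n/(3N)\rfloor$ and $L'=\lfloor s_1(n')/(4\Gamma)\rfloor$. By~\eqref{eq:tau} and Lemma~\ref{lem:sets}(i),
\[
Q_0[\tau_{L'}\ge n']\le L'w_1(n')/n'\le1/2 .
\]
Stationarity of the gaps and the lower regeneration bound then give $Q_0[\tau_{NL'}\le n/3]\ge(2\Gamma)^{-N}$. We have $NL'\sim3^{\theta-1}N^\theta s_1/(4\Gamma)$, so we can fix $N$ such that $NL'\ge2k$ for large $n$.

Let $D$ be an observation set of order $1$. Its first point is at most $\lceil n/2\rceil$ with probability at least $1/2$, because $q$ is nonincreasing. So $\PP[|D|\ge2k]\ge(2\Gamma)^{-N-1}$. Since $\EE|D|=O(k)$, there is $L$ with
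\[
\liminf_n\PP[2k\le|D|\le Lk]>0 .
\]

\emph{Step 2: the threshold cuts that cluster.} Use the notation of Theorem~\ref{thm:red} with $j=0$, $M=2$ and $\eta=1$, and write $b=b_0$. Let $F_n$ be the event that $\BB$ consists of a single point $(r,R)$, that $r>2b$, and that $D^*=R\cap[n]$ satisfies $2k\le|D^*|\le Lk$. Then
\[
\PP[F_n]=e^{-2\bl(a)w_1}\,\bl(2b)\,w_1\,\PP[2k\le|D|\le Lk].
\]
This is bounded away from $0$, since $\bl(b)w_1\asymp1$.

We now condition on $F_n$. The law of $(D^*,Z)$ has a bounded density with respect to that of $(D,Z)$, so Lemma~\ref{lem:lln}(ii) applies to it. On $[n]$ we have $X_t=Z_t+r\ind\{t\in D^*\}$. For $y\ge-b$, the set $\TT^X_{[n]}(r+y)$ is therefore the union of $\TT^Z_{D^*}(y)$ and a subset of $\TT^Z_{[n]}(b)$. The latter has $o_{\PP}(k)$ elements by~\eqref{eq:smallcount}.

Taking $y=-b$ shows that w.h.p.\ more than $k$ observations exceed $r-b$. So $y^*:=X_{n-k:n}-r>-b$ w.h.p. Taking $y=y^*$ gives
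\[
k=|D^*|G(y^*)+o_{\PP}(k),\qquad k\,\tchi(H)=\chi(H)|D^*|G_H(y^*)+o_{\PP}(k).
\]
Thus w.h.p.\ $y^*$ lies in the compact set $\mathcal C=\{y:1/(2L)\le G(y)\le2/3\}$, and
\[
\chi(H)-\tchi(H)\ge2\chi(H)\min_{\mathcal C}(G-G_H)-o_{\PP}(1).
\]

It remains to see that the minimum is positive. Take $0\ne h\in H$. We can write $X_0=S+S_1$ and $X_h=S+S_2$ with $S,S_1,S_2$ independent. Both $S_1$ and $S_2$ have L\'evy measure $(1-\chi(h))\lambda$, so they are unbounded in both directions. Hence $G(y)-G_H(y)\ge\PP[X_0>y\ge X_h]>0$ for every $y$, and consistency fails.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:nok}}]
Let $(m_i)_{i\ge1}$ take every value in $\NN$ infinitely often. Choose $1=n_0<n_1<\cdots$ and put $\pi_i=(k_{n_i}/n_i)^{1/(m_i-1/2)}$ for $i\ge1$. If the $n_i$ grow fast enough, then $\pi_1\le1/4$, $\pi_{i+1}\le\pi_i/2$ and $k_{n_i}\ge i\,n_{i-1}$. Set $\pi_0=1-\sum_{i\ge1}\pi_i$ and
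\[
\chi(h)=\sum_{i\ge0}\pi_ie^{-h/n_i},\qquad h\ge0 .
\]
This sequence is log-convex and tends to $0$, so it is a renewal sequence by Example~\ref{ex:scope}. For $h<n_i$ we have $\pi_i/e\le\chi(h)\le e^{-h/n_{i-1}}+2\pi_i$.

Fix $m$, and let $n$ run through the $n_i$ with $m_i=m$. Then $k=n_i\pi_i^{m-1/2}$, and
\[
s_m=O(n_{i-1}+n_i\pi_i^m)=o(k),\qquad s_{m-1}\ge n_i(\pi_i/e)^{m-1}\gg k .
\]
Now apply Theorem~\ref{thm:stair}(i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:marg}}]
\textbf{Proof of (i).} Let $D$ be an observation set of order $j\le m-1$. Then $|D|/k\to_{\PP}\infty$ by Lemma~\ref{lem:sets}(ii). Put $\sigma=(X_D(k)-X_D(2k))/(1-2^{-1/\nu})$. We show by downward induction on $j$ that
\begin{equation}\label{eq:plateau}
\sigma=o_{\PP}(b_{m-1})\quad\text{and}\quad X_D(kz)=X_D(k)+\sigma\,(z^{-1/\nu}-1+o_{\PP}(1))\quad\text{for each }z>0 .
\end{equation}
The case $j=0$ gives the assertion.

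For $j=m-1$, inverting~\eqref{eq:leaf} gives $X_D(kz)=v(\xi/z)^{1/\nu}(1+o_{\PP}(1))$. Also $v\ll b_{m-1}$, because $\bl(v)/\bl(b_{m-1})\sim k/s_m\to\infty$. This proves~\eqref{eq:plateau}.

Let $j<m-1$ and fix $z$. Apply Theorem~\ref{thm:red} with $M=m$ and $H=\{0\}$, and with $Lk$ in place of $k$ for an integer $L>z\vee2$. We argue on $\Omega_{n,\eta}$. Call a cell \emph{large} if $j+|I|\le m-1$. By parts~(i) and~(ii) of Theorem~\ref{thm:red}, the other cells satisfy $\sum_I|D_I|=o_{\PP}(k)$. So part~(iii) with $x=X_D(kz)$ gives
\begin{equation}\label{eq:count}
\sum_{I\text{ large}}|\TT^Z_{D_I}(x-r_I)|=kz+o_{\PP}(k).
\end{equation}
In particular, w.h.p.\ there is a large cell. For such a cell let $g_I=r_I+Z_{D_I}(k)$, and define $\sigma_I$ from $(D_I,Z)$ in the same way as $\sigma$. We have $b_{m-1}=O(b_j)$ by~\eqref{eq:convex}. So the induction hypothesis and Theorem~\ref{thm:red}(ii) give $\sigma_I=o_{\PP}(b_{m-1})$ and, for each $y>0$,
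\begin{equation}\label{eq:height}
r_I+Z_{D_I}(ky)=g_I+\sigma_I(y^{-1/\nu}-1+o_{\PP}(1))=g_I+o_{\PP}(b_j).
\end{equation}

Condition on $D$, on $Z$ and on the clusters of the points of $\BB$. The weights of these points, divided by $b_j$, are then i.i.d., and their law converges to a continuous symmetric Pareto law. For $I\ne I'$, the difference $g_I-g_{I'}$ is plus or minus one of the weights, added to a term independent of that weight. The number of cells is tight. Hence the smallest distance between two of the $g_I/b_j$ is bounded away from zero in probability.

Let $I^*$ be the large cell with the greatest $g_I$. By~\eqref{eq:count}, w.h.p.\ $x\ge r_{I^*}+Z_{D_{I^*}}(2kz)$, which is $g_{I^*}+o_{\PP}(b_j)$. By~\eqref{eq:height} and the separation just proved, for each $\delta>0$ we have w.h.p.\ $x>r_I+Z_{D_I}(\delta k)$ for every other large cell. Those cells therefore contribute $o_{\PP}(k)$ to~\eqref{eq:count}.

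It follows that, for each $\delta\in(0,z)$, w.h.p.\ $x-r_{I^*}$ lies between $Z_{D_{I^*}}(k(z+\delta))$ and $Z_{D_{I^*}}(k(z-\delta))$. By~\eqref{eq:height},
\[
X_D(kz)=g_{I^*}+\sigma_{I^*}(z^{-1/\nu}-1+o_{\PP}(1)).
\]
The same holds with $1$ and $2$ in place of $z$. So $\sigma/\sigma_{I^*}\to_{\PP}1$, and~\eqref{eq:plateau} holds on $\Omega_{n,\eta}$. Let $\eta\downarrow0$.

\textbf{Proof of (ii).} Put $U=X_{n-k:n}$. Since $m\ge2$, Theorem~\ref{thm:red}(iii) applies with $j=0$ and $M=m$. It shows that $U>0$ w.h.p.\ and that $b_0/U=O_{\PP}(1)$. For $z\in(0,1)$, \eqref{eq:plateau} gives
\[
0\le X^{(kz)}-U\le X^{(kz)}-X^{(2k)}=o_{\PP}(b_0).
\]
So $X^{(kz)}/U\to_{\PP}1$. Now fix $L\ge1$, put $a=Lb_0$, and let $K=3\vee(m(\nu\vee2))$. Hill's estimator is nonnegative and at most
\[
\log\frac{X^{(kz)}}{U}+z\log_+\frac{Ka}{U}+\frac1k\sum_{t=1}^n\log_+\frac{X_t}{Ka}.
\]
We have $X=Z^a$ on $[n]$ outside an event of probability at most $2\bl(a)w_1\le4\Gamma L^{-\nu}+o(1)$. By Lemma~\ref{lem:small} and~\eqref{eq:convex},
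\[
\EE\sum_{t=1}^n\log_+\frac{Z_t^a}{Ka}=n\int_K^\infty\PP[Z_0^a>ya]\,\frac{\mathrm dy}{y}
\le n\int_K^\infty\bl(a)^{cy}\,\mathrm dy=O(np_0^m)=O(s_m)=o(k).
\]
Let $n\to\infty$, then $z\downarrow0$, and then $L\to\infty$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:stable}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
Let $\Pi$ be the Poisson process with intensity $\Lambda$ whose sum is $X$. For admissible $A$ put
\[
C^A(y)=\#\{t\in[n]:(y_t,\dots,y_{t+T-1})\in A\},\qquad S_n(A)=\frac1k\sum_{y\in\Pi}C^A(y/u_n).
\]
Lemma~\ref{lem:one} and stationarity give $\EE|\widehat\mu_n(u_n,A)-S_n(A)|\to0$. Let $\varphi(x)=e^{-x}-1+x$. By homogeneity, for $z>0$,
\[
\log\EE e^{-zS_n(A)}=-z\mu_T(A)+\frac kn\int\varphi(zC^A/k)\,\mathrm d\Lambda .
\]
For fixed $z$, the function $\varphi(zx)$ lies between positive multiples of $\psi(x)=x(x\wedge1)$. Therefore
\begin{equation}\label{eq:lind}
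\widehat\mu_n(u_n,A)\to_{\PP}\mu_T(A)\quad\Longleftrightarrow\quad
\mathcal L_n(A):=\frac kn\int\psi(C^A/k)\,\mathrm d\Lambda\to0 .
\end{equation}
Write $C$ and $\mathcal L_n$ for the case $T=1$, $A=(1,\infty)$. We shall use the inequality $\psi(x_1+\dots+x_N)\le N^2\sum_i\psi(x_i)$.

\emph{(ii) is equivalent to $\mathcal L_n\to0$.} Suppose that $A\subset\{\|x\|_\infty>\varepsilon\}$. Then $C^A(y)$ is at most the sum of $C$ over $T$ shifts of $y/\varepsilon$ and $T$ shifts of $-y/\varepsilon$. The invariance properties of $\Lambda$ give $\mathcal L_n(A)\le(2T)^3\varepsilon^{-\nu}\mathcal L_n$. Now apply~\eqref{eq:lind}.

\emph{(i) is equivalent to $\mathcal L_n\to0$.} Let $N_t(y)=\#\{t':|t'-t|<n,\ y_{t'}>1\}$. By shift invariance,
\[
\EE\Big[\frac{N_0(Y)}k\wedge1\Big]=\frac1n\int\sum_{t\in[n],\ y_t>1}\Big(\frac{N_t(y)}k\wedge1\Big)\,\Lambda(\mathrm dy).
\]
For $t\in[n]$ we have $C\le N_t\le C^-+C+C^+$, where $C^\pm$ counts the exceedances of $1$ in $[n]\pm n$. So this expectation lies between $\mathcal L_n$ and $27\mathcal L_n$.

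\emph{(ii) is equivalent to (iii).} Put $F_n(x)=\widehat\mu_n(u_n,(x,\infty))$, so that $\EE F_n(x)\to x^{-\nu}$ for $x>0$. Applying (ii) to the sets $(1\pm\delta,\infty)$ gives (iii). Conversely, (iii) implies that $F_n(1-\delta)\ge1$ w.h.p. Hence
\[
\limsup_n\EE(1-F_n(1))_+\le\lim_n\EE[F_n(1-\delta)-F_n(1)]=(1-\delta)^{-\nu}-1
\]
for every $\delta\in(0,1)$. Since $\EE F_n(1)\to1$, we get $F_n(1)\to1$ in $L^1$. By~\eqref{eq:lind}, $\mathcal L_n\to0$.

\emph{The remaining assertions.} Statement~(ii) says that the random measures $\widehat\mu_n(u_n,\cdot)$ converge in probability to $\mu_T$, in the topology of weak convergence away from $0$. The scaling map $(\mu,x)\mapsto\mu(x\,\cdot)$ is continuous in this topology. So (iii) allows $u_n$ to be replaced by $X_{n-k:n}$.

If $\#\{t:Y_t>1\}$ is almost surely finite, then (i) holds whenever $k\to\infty$. If it is infinite with positive probability, then (i) fails for every $k$ that grows slowly enough.
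\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:twin}}]
The coefficients of $X'$ satisfy $a_0=1$ and $a_{j+1}/a_j=(j+d)/(j+1)$. So they are positive, decreasing and log-convex, with $a_j\sim Cj^{d-1}$. For $h\ge0$,
\[
\chi(h)=\frac{\sum_{j\ge0}(a_j\wedge a_{j+h})^\nu}{\sum_{j\ge0}a_j^\nu}
=\frac{\sum_{j\ge0}a_{j+h}^\nu}{\sum_{j\ge0}a_j^\nu}\sim C'h^{-\theta}.
\]
This is a sum of log-convex sequences in $h$, so it is log-convex. By Example~\ref{ex:scope}, it is the renewal sequence of a measure $Q$ satisfying Assumption~\ref{a:reg}. Define $X$ by~\eqref{eq:model}, with this $Q$ and with $\lambda$ the L\'evy measure of $X_0'$. The L\'evy measure of $X$ is homogeneous of degree $-\nu$, so $X$ is symmetric $\nu$-stable. The claim for $X$ is~\eqref{eq:poly}. The claim for $X'$ follows from Theorem~\ref{thm:stable} with the admissible set $\{x\in\RR^{h+1}:x_0>1,\ x_h>1\}$.
\end{proof}

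\end{document}
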